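# PRESCRIBED INERTIA DOES NOT IMPROVE THE WORST-CASE ORDER OF THE SELF-ADAPTIVE CENSOR-SEGAL ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inertia is often combined with a self-adaptive, norm-free step-size in order to speed up the Censor-Segal algorithm. We prove lower bounds for this combination when both mappings are metric projections. Consider any prescribed relaxation parameters in $(0,2]$ and any prescribed nonnegative multi-step inertial weights of total at most one. The worst-case squared residual after $N$ steps is then at least of order $1/N$, even if the iterates are averaged. This order is attained without inertia, whereas inertia with a fixed step-size gives $1/N^2$. The same lower bound holds for one-step inertia in $[0,1]$ chosen on-line by any deterministic rule, if the relaxation parameters stay away from zero. We also show that, with constant relaxation, Nesterov's inertial parameters can make the iterates unbounded on a consistent problem in an infinite-dimensional space.

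**Key Words and Phrases:** Split common fixed-point problem, split feasibility problem, inertial algorithm, Polyak step-size, lower complexity bound.

**2020 Mathematics Subject Classification:** 47J25, 47H10, 65K05, 90C25, 90C60.

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be a bounded linear mapping. Given mappings $U$ on $H_1$ and $T$ on $H_2$, the split common fixed-point problem (SCFP) asks for a point $x$ with $Ux=x$ and $TAx=Ax$. Its basic case is $U=P_C$, $T=P_Q$, the projections onto closed convex sets. This is the split feasibility problem (SFP) [7]:

$$\text{find } x\in C \text{ such that } Ax\in Q. \tag{1.1}$$

Censor and Segal [8], extending Byrne's CQ algorithm [6], solved the SCFP by the iteration

$$x^{k+1}=U(x^k-\tau A^*(I-T)Ax^k),\qquad 0<\tau<2/\|A\|^2. \tag{1.2}$$

Two modifications of (1.2) have become standard. The self-adaptive step-size of López *et al.* [16] removes the need to know $\|A\|$. The inertial term of Alvarez and Attouch [1] is meant to speed up the iteration; see, e.g., [11, 23]. Cui, Zhang and Ceng [10] combined them:

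$$\left[\begin{array}{l} w^k=x^k+\theta_k(x^k-x^{k-1}),\\ x^{k+1}=U(w^k-\tau_kA^*(I-T)Aw^k),\end{array}\right. \tag{1.3}$$

where

$$\tau_k=\rho_k\frac{\|(I-T)Aw^k\|^2}{\|A^*(I-T)Aw^k\|^2}. \tag{1.4}$$

They proved weak convergence in two settings, one with $\theta_k$ controlled along the iteration and one with $\theta_k$ prescribed. Their results do not say whether the algorithm is faster than its non-inertial version.

For the SFP there is good reason to expect that it is. Let $R$ be the distance from $x^0=x^1\in C$ to the solution set. With $\theta_k=0$ and $\rho_k=1$ one has

$$\min_{k\le N}d(Ax^k,Q)^2\le \|A\|^2R^2/N. \tag{1.5}$$

If instead $\tau_k=1/\|A\|^2$ and $\theta_k$ are Nesterov's parameters, then (1.3) is FISTA, and [5] gives

$$d(Ax^N,Q)^2\le 4\|A\|^2R^2/N^2. \tag{1.6}$$

In this paper we show that, in both settings, the gain from (1.5) to (1.6) is entirely lost when the step-size (1.4) is used.

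* For all prescribed $\rho_k\in(0,2]$ and $\theta_k\in[0,1]$, and every $N$, there is a consistent SFP with $d(Ax,Q)^2\ge c\|A\|^2R^2/N$ on the whole affine hull of $x^1,\dots,x^N$. Here $c>0$ is an absolute constant. The parameters may be irregular, may tend to zero and may depend on $N$. Heavy-ball inertia, and nonnegative multi-step inertia of total weight at most one, are included (Theorem 4.1).
* The same holds when $\theta_k\in[0,1]$ and $\rho_k\in[\rho,2]$ are chosen on-line by an arbitrary deterministic rule, with a constant depending only on $\rho>0$ (Theorem 4.3).
* For prescribed parameters with $\inf_k\rho_k>0$ and $\theta_k$ eventually close enough to $1$, the iterates can tend to infinity in norm on a consistent infinite-dimensional SFP (Theorem 5.1).

Since projections satisfy the assumptions of [10], these examples are also examples for the SCFP considered there.

The question is of interest beyond split problems, because (1.4) is then Polyak's step-size [19] for the smooth convex function $\frac12d(A\,\cdot\,,Q)^2$. Polyak-type steps have been combined with momentum in [3, 18, 21]. On quadratic functions, an adaptive heavy-ball method with Polyak steps is optimal [12]. Accelerated level methods [15] obtain the rate $1/N^2$ from projections onto cuts, but they project an auxiliary sequence.

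The closest negative results that we know concern Polyak's step without inertia [14], the heavy-ball method with fixed parameters [13], and methods whose step-sizes are themselves prescribed [2]. None of them applies to (1.3)–(1.4) with nonzero inertia. The classical lower bound for first-order methods [17] is only of order $1/N^2$, and by (1.6) no bound valid for all such methods can be larger.

Our proofs use three known devices: chains of coordinates that become active one after another [17, 22], interpolation of first-order data [20], and the order structure of certain polyhedra [9]. The new ingredient is a problem on which the step-size (1.4) is normally small, but is large at selected steps whose effect is amplified by the inertia.

## 2. Preliminaries

In this section $H$ is a real Hilbert space. We write $t_+=\max\{t,0\}$, and $d(y,Q)$ for the distance from $y$ to $Q$. The solution set of (1.1) is denoted by $S$, and $R=d(x^1,S)$.

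**Lemma 2.1** [4] Let $Q\subset H$ be nonempty, closed and convex, and let $q\in Q$. Then $q=P_Qy$ if and only if $\langle y-q,q'-q\rangle\le0$ for all $q'\in Q$. Moreover, $P_Q$ is nonexpansive.

The next lemma produces a set with given projection residuals.

**Lemma 2.2** Let $\bar y\in H$ and $y_i,r_i\in H$ $(i\in I)$ satisfy

$$\langle r_i,y_i-y_j\rangle\ge\langle r_i,r_i-r_j\rangle,\qquad \langle r_i,y_i-\bar y\rangle\ge\|r_i\|^2\qquad(i,j\in I). \tag{2.1}$$

Let $Q$ be the closed convex hull of $\bar y$ and the points $y_i-r_i$. Then $(I-P_Q)y_i=r_i$, and

$$\|r_i\|\,d(y,Q)\ge\|r_i\|^2+\langle r_i,y-y_i\rangle\qquad(y\in H). \tag{2.2}$$

*Proof.* By (2.1), every $q\in Q$ satisfies $\langle r_i,q-(y_i-r_i)\rangle\le0$. The first assertion follows from Lemma 2.1, and the second from the Cauchy-Schwarz inequality. $\square$

For completeness we recall the proof of (1.5); compare [16].

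**Lemma 2.3** Let $U=P_C$, $T=P_Q$, $S\ne\emptyset$, $A\ne 0$, $\theta_k=0$ and $\rho_k=1$. Then (1.5) holds.

*Proof.* Let $z\in S$ and $r=(I-P_Q)Ax^k$. We may assume $r\neq0$. Lemma 2.1 gives $\langle A^*r,x^k-z\rangle\ge\|r\|^2$. Hence

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\frac{\|r\|^4}{\|A^*r\|^2}\le\|x^k-z\|^2-\frac{\|r\|^2}{\|A\|^2}.$$

Now sum over $k\le N$. $\square$

## 3. The algorithm and the test problems

We consider the following general inertial scheme for the SFP.

**Algorithm 1** Let $x^0=x^1\in C$. For $k\ge1$, compute

$$\left[\begin{array}{l} w^k=x^k+\sum_{i=1}^k\theta_{k,i}(x^i-x^{i-1}),\\ v^k=x^k+\mu_k(w^k-x^k),\\ x^{k+1}=P_C\big(w^k-\tau_kA^*(I-P_Q)Av^k\big),\end{array}\right. \tag{3.1}$$

where $\theta_{k,i}\ge0$, $\sum_i\theta_{k,i}\le1$, $0\le\mu_k\le1$, $0<\rho_k\le2$, and

$$\tau_k=\rho_k\frac{\|(I-P_Q)Av^k\|^2}{\|A^*(I-P_Q)Av^k\|^2}, \tag{3.2}$$

with $\tau_k=0$ if the denominator vanishes.

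**Remark 3.1** We speak of *one-step inertia* if $\theta_{k,k}=\theta_k$ and $\theta_{k,i}=0$ for $i<k$. In that case $\mu_k=1$ gives (1.3)–(1.4), and $\mu_k=0$ gives the heavy-ball version.

In the rest of this section the parameters are fixed. Let $h_{k,j}$ be the value of $v^k$ in the scalar recursion that starts from $x^0=x^1=0$, uses the first two lines of (3.1), and sets $x^{j+1}=w^j+\rho_j$ and $x^{i+1}=w^i$ for $i\ne j$. Thus $h_{k,j}$ measures the effect of step $j$ at time $k$. It vanishes for $k\le j$ and is nondecreasing in $k$.

**Constants.** Put

$$\beta=10^{-3},\quad K=\frac3\beta,\quad \lambda=\frac{\beta^2}4,\quad \varepsilon=\frac\lambda2,\quad \kappa=\frac{\lambda}{4\beta},\quad \omega=\frac{\kappa\varepsilon}2,\quad q=\Big(1+\frac{\lambda^2}2\Big)^{-1/2}.$$

Since $q<1$, we can fix $\delta>0$ with

$$32\delta^2\le\lambda^2,\qquad 16\delta^2+(q+16\delta^2/\lambda)^2\le1. \tag{3.3}$$

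All these constants are absolute.

Call a finite or infinite sequence of integers $0=j_0<j_1<j_2<\cdots$ *admissible* if

$$h_{j_{a+1},j_a}\ge K\quad\text{whenever } a\ge1 \text{ and } j_{a+1}\text{ is defined}, \tag{3.4}$$

and the numbers

$$B_a=\sum_{j_{a-1}<i<j_a}h_{j_a,i}$$

are bounded. Fix such a sequence, and let $B_a=0$ when $j_a$ is not defined. Define positive weights by

$$s_a^2=\delta^{-2}\omega^{-3}\Big(1+\sum_{b\ge1}0.999^{|a-b|}B_b\Big)\quad(a\ge1),\qquad s_0=s_1. \tag{3.5}$$

Then $s_a\ge1/\delta$, and the ratio of two consecutive weights lies in $[0.999,1.001]$.

**The space and the constraint.** Consider the tree with root $0$ and with two nodes $a,a'$ on each level $a\ge1$, both adjacent to the node $a-1$. Every node has at most three neighbours. We write $\alpha\sim\gamma$ for adjacency and $s_\alpha$ for the weight of the level of $\alpha$.

Let $H_0$ consist of the real families $X=(X_\alpha)$, indexed by the non-root nodes, with $\sum s_\alpha^2X_\alpha^2<\infty$. Its inner product is

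$$\langle X,Y\rangle_0=\sum_\alpha s_\alpha^2X_\alpha Y_\alpha-\beta\sum_\alpha\ \sum_{\gamma\sim\alpha,\ \gamma\ne0}s_\alpha s_\gamma X_\alpha Y_\gamma .$$

The adjacency matrix has norm at most $3$, so

$$(1-3\beta)\sum s_\alpha^2X_\alpha^2\le\|X\|_0^2\le(1+3\beta)\sum s_\alpha^2X_\alpha^2. \tag{3.6}$$

Inequalities between families are understood coordinatewise. With the convention that the root coordinate always equals $1$, define

$$y_\alpha(X)=\sum_{\gamma\sim\alpha}\beta_{\alpha\gamma}X_\gamma-X_\alpha,\qquad \beta_{\alpha\gamma}=\beta\frac{s_\gamma}{s_\alpha}\in[0.999\beta,\,1.001\beta],$$

$$C_0=\{X\in H_0: y_\alpha(X)\ge-1\text{ for all }\alpha\}.$$

For a finitely supported family $u$, let $\|u\|$ be its Euclidean norm and put $\hat u_\alpha=u_\alpha/s_\alpha^2$. Then

$$\langle-\hat u,X-Y\rangle_0=\sum_\alpha u_\alpha\big(y_\alpha(X)-y_\alpha(Y)\big). \tag{3.7}$$

The identity minus $\beta$ times the adjacency matrix is invertible on $\ell^2$. Hence every finitely supported family equals $(y_\alpha(z))$ for some $z\in H_0$, and

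$$\|z\|_0^2\le2\sum_\alpha s_\alpha^2\big(y_\alpha(z)-y_\alpha(0)\big)^2. \tag{3.8}$$

Note that $y_\alpha(0)$ equals $\beta$ on level $1$ and vanishes elsewhere.

**Lemma 3.2** *Let $X\in C_0$ and let $Z$ be finitely supported, with $0\le X\le Z$. Then $P=P_{C_0}Z$ satisfies $X\le P\le Z$ and $P\le1.004$. Moreover, $P_\alpha=Z_\alpha$ whenever $P_\alpha<1$.*

*Proof.* The mapping

$$Y\mapsto\Big(\min\Big\{Z_\alpha,\ 1+\sum_{\gamma\sim\alpha}\beta_{\alpha\gamma}Y_\gamma\Big\}\Big)_\alpha$$

preserves order and is a contraction in the maximum norm. Since $X\in C_0$, it maps $\{Y:X\le Y\le Z\}$ into itself. Its fixed point $P$ belongs to $C_0$ and has the stated properties. Also, $Z-P\ge0$ is supported on nodes with $y_\alpha(P)=-1$. By (3.7), $\langle Z-P,Y-P\rangle_0\le0$ for all $Y\in C_0$. Hence $P=P_{C_0}Z$. $\square$

**An auxiliary iteration.** Put $t_a=2\lambda$, $t_{a'}=\lambda$, and

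$$u_\alpha(X)=(y_\alpha(X)-t_\alpha)_+.$$

Let $\Lambda\in[\lambda^2,\lambda]$, and let $D_1,D_2,\ldots\in[0,2\omega]$ be numbers to be chosen. For finitely supported $u$ define

$$E_a(u)=(0.95\beta-u_a)_++|u_a-u_{a'}+\lambda-D_a|,$$

$$n(u)=\delta\min\Big\{\omega,\ \inf_aE_a(u)\Big\},\qquad \eta(u)=\frac{\|u\|^2+\Lambda}{\|\hat u\|_0^2+n(u)^2}.$$

Observe that

$$u_a\le0.9\beta\ \Longrightarrow\ E_a(u)>\omega. \tag{3.9}$$

In particular, the denominator of $\eta$ never vanishes.

Let $X^0=X^1=0$. Define $W^k,V^k$ from $X^0,\dots,X^k$ by the first two lines of (3.1), put $u^k=u(V^k)$, and set

$$X^{k+1}=P_{C_0}\big(W^k+\rho_k(\zeta^k_\alpha u^k_\alpha)_\alpha\big),\qquad \zeta^k_\alpha=\min\{3,\ \eta(u^k)/s_\alpha^2\}. \tag{3.10}$$

All these families have finite support, and they depend continuously on each $D_a$.

We shall realize (3.10) as Algorithm 1, with $\tau_k=\rho_k\eta(u^k)$. The number $n(u)$ will be a component of the gradient normal to $C$. It does not move the iterate, but it keeps the step-size small. We choose $D_a$ so that this component vanishes at time $j_a$. By (3.4), the long step taken then carries the iterate on to the next level, where the residual is as large as before.

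**Lemma 3.3** *For every choice of the numbers $D_a$, the following hold.*

(i) *$X^k$ is nondecreasing in $k$, and $0\le X^k\le V^k\le1.06$. Consequently $\beta_{\alpha\gamma}V^k_\gamma\le1.1\beta$ and $u^k_\alpha\le4\beta$, and $V^k_\alpha\ge1$ implies $u^k_\alpha=0$.*

(ii) *For every non-root node $\alpha$,*

$$\min\{1,V^k_\alpha\}=\min\Big\{1,\ \sum_{j<k}h_{k,j}\zeta^j_\alpha u^j_\alpha\Big\}, \tag{3.11}$$

*and this number is nondecreasing in $k$.*

(iii) *Suppose that $V^k_{a'}\le\varepsilon$. Then, for all $i\le k$, the families $V^i$ and $u^i$ vanish on levels greater than $a$, and*

$$V^i_a\le(1-\kappa)V^i_{a'},\qquad u^i_a\le(1-\kappa)u^i_{a'}.$$

*Proof.* (i) By induction and Lemma 3.2, $X^k$ is nondecreasing, $X^k\le1.004$, and $X^k\le V^k\le W^k\le2X^k$. Hence $y_\alpha(V^k)\le7\beta-V^k_\alpha$.

If $u^k_\alpha>0$, then $X^k_\alpha\le7\beta$ and $u^k_\alpha\le7\beta$, so

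$$X^{k+1}_\alpha-X^k_\alpha\le7\beta+2\cdot3\cdot7\beta=49\beta .$$

If $u^k_\alpha=0$, this increment is at most $W^k_\alpha-X^k_\alpha$, which does not exceed the largest earlier increment. Thus all increments are at most $49\beta$, and $W^k\le1.004+49\beta\le1.06$. The remaining assertions follow from the definition of $y_\alpha$.

(ii) The sum in (3.11) is the value that $V^k_\alpha$ would have, for the same inputs $\zeta^j_\alpha u^j_\alpha$, if the projection were omitted. By Lemma 3.2, the two recursions agree in coordinate $\alpha$ before the first time $l$ with $X^l_\alpha\ge1$. From time $l$ on, both are at least $1$. Monotonicity follows from that of $h_{k,j}$.

(iii) By (ii), $V^i_{a'}\le\varepsilon$ for $i\le k$. Assume the assertions at all times before $i$. By (3.11), $V^i$ vanishes on levels greater than $a$. Since $\zeta^j_a=\zeta^j_{a'}$, we also get $V^i_a\le(1-\kappa)V^i_{a'}\le\varepsilon$. On levels greater than $a$ we then have $y_\alpha(V^i)\le2\beta\varepsilon<\lambda$, so $u^i$ vanishes there. Finally,

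$$y_a(V^i)-y_{a'}(V^i)=V^i_{a'}-V^i_a\le\lambda/2. \tag{3.12}$$

Hence either $u^i_a=0$ or $u^i_a\le u^i_{a'}-\lambda/2$. As $u^i_{a'}\le2\beta$, both cases give $u^i_a\le(1-\kappa)u^i_{a'}$. $\square$

In the situation of (iii), equation (3.12) also gives

$$E_a(u^i)=(0.95\beta-u^i_a)_++|V^i_{a'}-V^i_a-D_a|\qquad\text{if }u^i_a>0. \tag{3.13}$$

**Lemma 3.4** *The numbers $D_a$ can be chosen so that, for every $a\ge1$ for which $j_a$ is defined,*

$$V^{j_a}_\alpha\ge1\text{ on all levels less than }a,\qquad V^{j_a}_{a'}\le\varepsilon,\qquad E_a(u^{j_a})=0. \tag{3.14}$$

*Proof.* We choose $D_1,D_2,\dots$ in turn. Once (3.14) holds for an index $a$, Lemma 3.3(iii) and (3.9) show that steps $1,\dots,j_a$ do not depend on $D_b$ for $b>a$. Later choices therefore preserve (3.14). Suppose that $D_1,\dots,D_{a-1}$ have been chosen. Regard $D=D_a$ as a variable and keep the later numbers fixed.

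We first show that the first assertion of (3.14) holds for every $D$. There is nothing to prove if $a=1$. Let $a\ge2$ and $j=j_{a-1}$. By the induction hypothesis and Lemma 3.3, $u^j$ is supported on level $a-1$, both its entries there are at least $0.95\beta$, and $n(u^j)=0$. By (3.6), $\zeta^j_\alpha\ge1/2$ on that level. Hence (3.4) gives

$$h_{j_a,j}\,\zeta^j_\alpha u^j_\alpha\ge K\cdot\tfrac12\cdot0.95\beta>1.$$

By (3.11), $V^{j_a}_\alpha\ge1$ on level $a-1$. On lower levels this follows from monotonicity.

We next show that

$$D=2\omega\ \Longrightarrow\ V^k_{a'}\le\omega\quad\text{for all }k\le j_a. \tag{3.15}$$

Assume the bound at all times before $k$, and let $i<k$ satisfy $u^i_{a'}>0$. Then $i>j_{a-1}$, and by Lemma 3.3 the family $u^i$ is supported on levels $a-1$ and $a$. In particular $\|u^i\|^2+\Lambda\le1$. We claim that $E_b(u^i)\ge\omega$ for every $b\ge1$.

* For $b\notin\{a-1,a\}$, this follows from (3.9).
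* Let $b=a-1\ge1$. Since $y_{a'}(V^i)>\lambda$, we have $V^i_{a-1}>0.24\beta$. Thus $y_{a-1}(V^i)\le1.1\beta+3\beta\varepsilon-0.24\beta<0.9\beta$, and (3.9) applies.
* Let $b=a$. If $u^i_a=0$, use (3.9). Otherwise use (3.13) and $0\le V^i_{a'}-V^i_a\le\omega$.

It follows that $n(u^i)=\delta\omega$. By (3.5),

$$\zeta^i_{a'}\le\frac1{\delta^2\omega^2s_a^2}\le\frac{\omega}{1+B_a}.$$

Since $h_{k,i}\le h_{j_a,i}$ and $u^i_{a'}\le1$, equation (3.11) gives $V^k_{a'}\le\omega$. This proves (3.15).

Finally, consider the continuous function

$$\chi(D)=\max\big\{V^{j_a}_{a'}-V^{j_a}_a,\ \ V^{j_a}_{a'}-(1-\kappa)\varepsilon\big\}-D,\qquad 0\le D\le2\omega=\kappa\varepsilon .$$

If $V^{j_a}_{a'}>\varepsilon$, then $\chi(D)>0$. If $V^{j_a}_{a'}\le\varepsilon$, then Lemma 3.3(iii) gives

$$V^{j_a}_{a'}-V^{j_a}_a\ge\kappa V^{j_a}_{a'}\ge V^{j_a}_{a'}-(1-\kappa)\varepsilon,$$

so the maximum equals its first entry, which is nonnegative. Thus $\chi(0)\ge0$, while $\chi(2\omega)<0$ by (3.15).

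Let $D_a$ be a zero of $\chi$. Then $V^{j_a}_{a'}\le\varepsilon$ and $V^{j_a}_{a'}-V^{j_a}_a=D_a$. Also

$$u^{j_a}_a\ge0.999\beta-\varepsilon-2\lambda\ge0.95\beta .$$

By (3.13), $E_a(u^{j_a})=0$. $\square$

**Realization as an SFP.** Fix the numbers $D_a$ given by Lemma 3.4. Let $J$ be the set of times $k\ge1$ with $k\le j_a$ for some $a$. Put

$$H_1=H_0\times\mathbb R,\quad H_2=H_0\times\mathbb R^2,\quad A(X,t)=(X,t,0),\quad C=C_0\times\{0\}.$$

Then $\|A\|=1$. We identify $X\in H_0$ with $(X,0)\in H_1$.

Call $Y\in H_0$ *regular* if $u=u(Y)$ is supported on two consecutive levels and $\lambda\le\max_\alpha u_\alpha\le4\beta$. For regular $Y$ define

$$\nu(Y)=(-\hat u,n(u))\in H_1,\qquad m(Y)=\big(\|u\|^2+\Lambda-\|\nu(Y)\|^2\big)^{1/2},$$

$$r(Y)=(\nu(Y),m(Y))\in H_2.$$

The square root is well defined because $\|\nu(Y)\|\le4\delta$ and $16\delta^2\le\lambda^2/2$. Note that

$$\|r(Y)\|^2=\|u\|^2+\Lambda\le1.$$

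**Lemma 3.5** *The points $V^k$, $k\in J$, are regular. Let $\mathcal Y$ be a set of regular points containing them, and suppose that $z\in C_0$ satisfies*

$$\sum_\alpha u_\alpha(Y)\big(t_\alpha-y_\alpha(z)\big)\ge\Lambda\qquad(Y\in\mathcal Y). \tag{3.16}$$

*Then (2.1) holds for the pairs $(AY,r(Y))$, $Y\in\mathcal Y$, with $\bar y=Az$. For the set $Q$ given by Lemma 2.2, the point $z$ solves (1.1), and Algorithm 1 started at $0$ produces $x^k=X^k$ and $v^k=V^k$ for all $k\in J$.*

*Proof.* Let $j_{a-1}<k\le j_a$. By (3.14) and Lemma 3.3, $u^k$ is supported on levels $a-1$ and $a$, and $V^k_a\le\varepsilon$. If $V^k_{a-1}>0.9\beta$, which is always so for $a=1$, then

$$y_a(V^k)\ge0.89\beta^2-\varepsilon\ge3\lambda.$$

Otherwise $a\ge2$, and $V^k_{a-2}\ge1$ gives $y_{a-1}(V^k)\ge0.09\beta\ge3\lambda$. Hence $V^k$ is regular.

We next verify (2.1). Let $Y,\tilde Y$ be regular, with associated quantities $u,\nu,m,r$ and $\tilde u,\tilde\nu,\tilde m,\tilde r$. Each $E_a$ is $3$-Lipschitz and $s_\alpha\ge1/\delta$, so

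$$\|\nu-\tilde\nu\|\le4\delta\|u-\tilde u\|.$$

Since $m^2\ge\|u\|^2+\lambda^2/2$ and $\lambda\le\|u\|\le1$, we have $\|u\|\le qm$ and $m\ge\lambda$. The same holds for $\tilde u,\tilde m$. Therefore

$$|m-\tilde m|=\frac{|m^2-\tilde m^2|}{m+\tilde m}\le\frac{\|u\|+\|\tilde u\|+32\delta^2}{m+\tilde m}\,\|u-\tilde u\|\le\Big(q+\frac{16\delta^2}\lambda\Big)\|u-\tilde u\|.$$

By (3.3), $\|r-\tilde r\|\le\|u-\tilde u\|$.

We have $y_\alpha(Y)=u_\alpha+t_\alpha$ on the support of $u$, and $y_\alpha(\tilde Y)\le\tilde u_\alpha+t_\alpha$ everywhere. Hence (3.7) yields

$$\begin{aligned}\langle r,AY-A\tilde Y\rangle&\ge\sum_\alpha u_\alpha(u_\alpha-\tilde u_\alpha)=\tfrac12\big(\|u\|^2-\|\tilde u\|^2+\|u-\tilde u\|^2\big)\\&\ge\tfrac12\big(\|r\|^2-\|\tilde r\|^2+\|r-\tilde r\|^2\big)=\langle r,r-\tilde r\rangle .\end{aligned}$$

Similarly, by (3.16),

$$\langle r,AY-Az\rangle=\|u\|^2+\sum_\alpha u_\alpha\big(t_\alpha-y_\alpha(z)\big)\ge\|r\|^2.$$

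This proves (2.1). Thus $z\in S$ and $(I-P_Q)AV^k=r(V^k)$ for $k\in J$.

Finally, suppose that Algorithm 1 agrees with (3.10) up to time $k\in J$. Since $A^*r(V^k)=\nu(V^k)$, we have $\tau_k=\rho_k\eta(u^k)$ and

$$x^{k+1}=P_{C_0}\big(W^k+\rho_k\eta(u^k)\hat u^k\big).$$

This equals $X^{k+1}$ provided that $\eta(u^k)/s_\alpha^2\le3$ on the support of $u^k$. If $n(u^k)=\delta\omega$, this ratio is at most $\omega$ by (3.5). Otherwise (3.9) gives $\|u^k\|>0.9\beta$, so $\Lambda\le\|u^k\|^2$. Regularity and (3.6) give $\|\hat u^k\|_0^2\ge0.99\|u^k\|^2/s_\alpha^2$, so the ratio is at most $2/0.99$. $\square$

## 4. Convergence analysis

We first study Algorithm 1 under the condition:

$$\text{the parameters }\theta_{k,i},\ \mu_k,\ \rho_k\text{ are prescribed in advance.} \tag{c1}$$

They may depend on the number $N$ of iterations.

**Theorem 4.1** *There is an absolute constant $c>0$ with the following property. For every $N\ge1$ and all parameters of Algorithm 1 satisfying* (c1), *there are a consistent SFP with $\|A\|=1$ and a starting point $x^0=x^1\in C\setminus S$ such that*

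$$d(Ax,Q)^2\ge c\,\frac{\|A\|^2R^2}{N}$$

*for every $x$ in the affine hull of $x^1,\dots,x^N$.*

*Proof.* We first construct an admissible sequence, going backwards. Start from $k=N$. Replace $k$ by the largest $j\ge1$ with $h_{k,j}\ge K$, and repeat as long as such a $j$ exists. List the integers obtained as $j_1<\dots<j_M=N$, and put $j_0=0$. Then (3.4) holds. By maximality, $B_a\le K(j_a-j_{a-1})$, so $\sum_aB_a\le KN$. Since $M\le N$, it follows from (3.5) that

$$\sum_{a=1}^{M+2}s_a^2\le\delta^{-2}\omega^{-3}(3+2000K)N. \tag{4.1}$$

Apply the construction of Section 3 with $\Lambda=\lambda$. By (3.14) and Lemma 3.3, the families $X^k$, $V^k$ and $u^k$ vanish on levels greater than $M$ for $k\le N$.

Let $Y^*$ equal $1$ on levels $1,\dots,M+1$ and $0$ on higher levels. It is regular, and $u^*=u(Y^*)$ is supported on level $M+2$. Put

$$\mathcal Y=\{V^1,\dots,V^N,Y^*\}.$$

Choose $z$ with $y_\alpha(z)=-1$ on levels $1,\dots,M+2$ and $y_\alpha(z)=0$ on higher levels. Then $z\in C_0$. The left side of (3.16) is at least $\sum_\alpha u_\alpha(Y)\ge\lambda$. Lemma 3.5 therefore gives a consistent SFP on which $x^k=X^k$ for $k\le N$. By (3.8) and (4.1),

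$$R^2\le\|z\|_0^2\le c_1N$$

for an absolute constant $c_1$.

Now let $x$ lie in the affine hull of $x^1,\dots,x^N$. It is supported on levels at most $M$, so $y_\alpha(x)=0$ on level $M+2$. Apply (2.2) to the pair $(AY^*,r(Y^*))$. Using (3.7) and $\|r(Y^*)\|\le1$, we obtain

$$d(Ax,Q)\ge\|u^*\|^2+\lambda-\sum_\alpha u^*_\alpha y_\alpha(Y^*)=\lambda-\sum_\alpha t_\alpha u^*_\alpha\ge\frac\lambda2 .$$

In particular $x^1\notin S$, and the theorem holds with $c=\lambda^2/(4c_1)$. $\square$

**Remark 4.2** By Theorem 4.1 and Lemma 2.3, the best worst-case squared residual over all prescribed parameters of Algorithm 1 is of exact order $\|A\|^2R^2/N$, and zero inertia attains this order. The constant obtained above is very small. We do not claim that zero inertia gives the best constant.

We next allow the parameters to react to the iteration, as they do in safeguarded and restarted schemes. We consider (1.3)–(1.4) with $U=P_C$ and $T=P_Q$ under the condition:

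$$\theta_k\in[0,1]\text{ and }\rho_k\in[\rho,2]\text{ are chosen by a deterministic on-line rule.} \tag{c2}$$

Here $0<\rho\le1$. The rule may know $A$, $C$ and $N$. It may use all earlier iterates and residuals $(I-P_Q)Aw^j$, $j<k$, to choose $\theta_k$. It may also use $(I-P_Q)Aw^k$ to choose $\rho_k$.

**Theorem 4.3** *For every $N\ge1$ and every rule satisfying* (c2), *there is a consistent SFP with $C=H_1=\mathbb R^{N+2}$ and $\|A\|=1$ such that, starting from $x^0=x^1=0\notin S$,*

$$d(Ax,Q)^2\ge10^{-6}\rho^6\,\frac{\|A\|^2R^2}{N}$$

*for every $x$ in the affine hull of $x^1,\dots,x^N$.*

*Proof.* Let $M=N+2$, and extend the rule to $M$ steps if necessary. Let $Ax=(x,0)\in\mathbb R^{M+1}$, and put

$$\vartheta=\frac{\rho^2}{24},\qquad b=\frac{\rho\vartheta^2}{16},\qquad \sigma=\Big(\frac{\rho b}2\Big)^{1/2}.$$

At step $k$ we supply the rule with the residual

$$r_k=\sigma\big(\sigma p_k,\sqrt{1-\sigma^2}\big),$$

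where $p_k$ is a unit vector specified below. Then $x^{k+1}=w^k-\rho_kp_k$, and therefore

$$w^k=-\sum_{j<k}h_{k,j}p_j,\qquad h_{k,j}=\rho_jG_{k,j},$$

where $G_{k,k}=1$ and $G_{k,j}=1+\theta_{j+1}G_{k,j+1}$ for $j<k$. We put $h_{k,j}=0$ unless $1\le j<k$.

We first define the vectors $p_k$. Once $\theta_k$ has been chosen, put

$$d_k=\begin{cases}2\theta_kb_{k-1}/\rho,&k\ge3\text{ and }\theta_{k-1}<\vartheta,\\0,&\text{otherwise,}\end{cases}\qquad b_k=b+\frac{6d_k}\rho .$$

In the first case $b_k=b+\theta_kb_{k-1}/(2\vartheta)$. By induction, $\theta_k<\vartheta$ implies $b_k\le2b$. Hence, for all $k$,

$$0\le d_k\le b_k\le b+b/\vartheta\le\rho\vartheta/8. \tag{4.2}$$

Choose a unit vector $p_k\in\mathbb R^M$ with

$$\langle p_k,p_{k-1}\rangle=-b_k,\qquad\langle p_k,p_{k-2}\rangle=d_k,\qquad\langle p_k,p_j\rangle=0\quad(j<k-2),$$

ignoring conditions with nonpositive indices. By (4.2), the required Gram matrix has all eigenvalues at least $1/2$. Thus $p_k$ can be chosen without changing the earlier vectors.

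We next show that

$$\langle p_j,w^j-w^i\rangle\ge\rho b\qquad(i\ne j). \tag{4.3}$$

We have $w^1=0$. For $j\ge2$, since $h_{j,j-1}\ge\rho$ and $h_{j,j-2}\le6$,

$$\rho b=\rho b_j-6d_j\le\langle p_j,w^j\rangle\le4b_j. \tag{4.4}$$

If $i<j$, then $\langle p_j,w^i\rangle\le0$, and (4.3) follows. Let $i>j$. Then

$$-\langle p_j,w^i\rangle\ge h_{i,j}-b_jh_{i,j-1}-\Delta,\qquad \Delta=b_{j+1}h_{i,j+1}-d_{j+2}h_{i,j+2},$$

where terms with $h=0$ are omitted. We have $h_{i,j}\ge\rho G_{i,j}$ and $b_jh_{i,j-1}\le4b_jG_{i,j}\le\rho G_{i,j}/4$. We also have $\Delta\le\rho G_{i,j}/4$, as the following cases show.

* If $i\le j+2$, then $\Delta\le4b_{j+1}\le\rho/4$.
* If $i>j+2$ and $\theta_{j+1}\ge\vartheta$, then $G_{i,j+1}\le G_{i,j}/\vartheta$. Hence $\Delta\le2b_{j+1}G_{i,j}/\vartheta\le\rho G_{i,j}/4$.
* If $i>j+2$ and $\theta_{j+1}<\vartheta$, then $h_{i,j+1}\le2+2\theta_{j+2}G_{i,j+2}$ and $d_{j+2}h_{i,j+2}\ge2\theta_{j+2}b_{j+1}G_{i,j+2}$. Hence $\Delta\le2b_{j+1}\le\rho/4$.

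Thus $-\langle p_j,w^i\rangle\ge\rho/2$. Since $\langle p_j,w^j\rangle\ge0$, this proves (4.3).

Finally, choose $z\in\mathbb R^M$ with $\langle p_k,z\rangle=-1$ for all $k$. The eigenvalue bound gives $\|z\|^2\le2M\le6N$. For $i\ne j$,

$$\langle r_j,Aw^j-Aw^i\rangle\ge2\sigma^4\ge\langle r_j,r_j-r_i\rangle,\qquad\langle r_j,Aw^j-Az\rangle\ge\sigma^2=\|r_j\|^2 .$$

Lemma 2.2 gives a closed convex set $Q$ containing $Az$ with $(I-P_Q)Aw^k=r_k$ for all $k\le M$. Since the rule is deterministic, it generates exactly the above iterates on this problem.

Every $x$ in the affine hull of $x^1,\dots,x^N$ lies in the span of $p_1,\dots,p_{N-1}$, so it is orthogonal to $p_M$. By (2.2) and (4.4),

$$d(Ax,Q)\ge\sigma\big(1-\langle p_M,w^M\rangle\big)\ge\sigma/2 .$$

Since $R^2\le6N$ and $\sigma^2=\rho^6/18432$, the assertion follows. $\square$

**Remark 4.4** The two restrictions cannot be dropped together. On a consistent problem, the fixed step-size $1/\|A\|^2$ is the case

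$$\rho_k=\frac{\|A^*(I-P_Q)Aw^k\|^2}{\|A\|^2\,\|(I-P_Q)Aw^k\|^2}\in(0,1]$$

of (1.4), whenever the residual is nonzero. Thus the rate (1.6) is attainable if $\rho_k$ is chosen on-line and may be arbitrarily small. Our theorems do not cover on-line inertia combined with prescribed $\rho_k\to0$. They also do not cover random parameters, since the test problems depend on the values drawn.

## 5. An application

Consider the problem of minimizing a smooth convex function $f$ over a closed convex set $C$, when the optimal value $f^*$ is known. The projected gradient method with momentum and Polyak's step-size is

$$\left[\begin{array}{l} w^k=x^k+\theta_k(x^k-x^{k-1}),\qquad v^k=x^k+\mu_k(w^k-x^k),\\[4pt] x^{k+1}=P_C\Big(w^k-2\rho_k\dfrac{f(v^k)-f^*}{\|\nabla f(v^k)\|^2}\nabla f(v^k)\Big).\end{array}\right. \tag{5.1}$$

For a consistent SFP, the function $f=\frac12d(A\,\cdot\,,Q)^2$ is convex, its gradient is Lipschitz with constant $L=\|A\|^2$, and $f^*=0$. In this case (5.1) is Algorithm 1 with one-step inertia.

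By Theorem 4.1, no prescribed $\theta_k,\mu_k\in[0,1]$ and $\rho_k\in(0,2]$ give (5.1) a dimension-free worst-case error of smaller order than $LR^2/N$ on constrained problems. By Theorem 4.3, the same holds under (c2) with $\mu_k=1$, even without constraints. For the usual accelerating parameters, the method can fail to converge at all.

**Theorem 5.1** *Consider Algorithm 1 with prescribed parameters and one-step inertia. Assume that $\rho_k\ge\rho>0$ for all $k$, and that $\theta_k\ge1-10^{-5}\rho$ for all large $k$. Then there are a consistent SFP in separable infinite-dimensional Hilbert spaces and a starting point $x^0=x^1\in C$ such that*

$$\inf_kd(Av^k,Q)>0\qquad\text{and}\qquad\|x^k\|\to\infty .$$

*Proof.* Let $\ell=\lceil2K/\rho\rceil\le3K/\rho$. Choose $j_1\ge1$ so that the bound on $\theta_k$ holds for $k\ge j_1$, and put $j_a=j_1+(a-1)\ell$. Any product of at most $\ell$ such $\theta_k$ is at least $1-10^{-5}\rho\ell\ge1/2$. Hence, for $j\ge j_1$,

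$$h_{j+\ell,j}\ge\rho\,(1+\theta_{j+1}+\dots+\theta_{j+1}\cdots\theta_{j+\ell-1})\ge\rho\ell/2\ge K .$$

Also $h_{k,j}\le2(k-j+1)$ for $j<k$, so the numbers $B_a$ are bounded. The infinite sequence $(j_a)$ is therefore admissible.

Apply the construction of Section 3 with $\Lambda=\lambda^2$ and $\mathcal Y=\{V^k:k\ge1\}$. Choose $z$ with $y_\alpha(z)=0$ for all $\alpha$. Then $z\in C_0$, and (3.16) holds because $\sum_\alpha t_\alpha u_\alpha(Y)\ge\lambda^2$ for every regular $Y$.

By Lemma 3.5, Algorithm 1 follows (3.10) for all $k$ on a consistent SFP, and

$$d(Av^k,Q)=\|r(V^k)\|\ge\lambda .$$

By (3.14) and Lemma 3.2, $X^k_\alpha\ge1$ on all levels less than $a$ once $k>j_a$. It now follows from (3.6) that $\|x^k\|\to\infty$. $\square$

Theorem 5.1 applies to $\theta_k=(k-1)/(k+2)$ with any constant relaxation parameter. It also applies to the constant parameters $\rho_k=1$ and $\theta_k=1-10^{-5}$. Hence the summability condition $\sum_k\theta_k\|x^k-x^{k-1}\|^2<\infty$ in [10, Theorem 4.1] cannot be omitted, even when $U$ and $T$ are metric projections.
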